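\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dl}{\underline{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\operatorname{loss}}

\title{Online Linear Programming under Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Online Linear Programming (OLP) with $m$ resources, bounded nonnegative orders, and capacities proportional to the horizon $n$. We ask two questions about inputs that are stationary but need not be mixing or even ergodic: (i) which regret rates can such an input force, and (ii) at how many time scales can it force linear regret. For the first, we give an algorithm whose regret $\Delta_n$ satisfies $\sum_n\Delta_n/n^2<\infty$ for every stationary input and almost every capacity. This test is exact: if $\epsilon_n$ is nonincreasing and $\sum_n\epsilon_n/n<\infty$, then some regenerative input forces regret $n\epsilon_n$ on every policy for all large $n$. For the second, we show that at any fixed capacity a policy tuned to $\epsilon$ has regret at least $\epsilon n$ for only $O(\epsilon^{-1}\log(\epsilon^{-1}\log 3m))$ horizons $n=2^k$. This count is optimal for small $\epsilon$ and $m\ge128\log(1/\epsilon)$.
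\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Online Linear Programming a seller holds $m$ resources and meets $n$ customers in turn. Customer $t$ offers a price $r_t$ for a bundle $a_t$, and the seller fixes the accepted fraction $x_t$ before seeing the next customer. The benchmark is
\[
R_n^*=\max\Big\{\sum_{t=1}^n r_tx_t:\ \sum_{t=1}^n a_tx_t\le nd,\quad 0\le x_t\le1\Big\}.
\]
Throughout, the orders $u_t=(r_t,a_t)$ lie in $\mathcal U=[0,1]^{m+1}$, and the capacity per period is $d\in[\dl,1]^m$ with $\dl>0$. A policy knows $n$ and $d$, must respect the capacities, and earns $R_n$. Its regret is $\Delta_n(d)=\E[R_n^*-R_n]$.

For regular i.i.d.\ inputs the optimal regret is logarithmic \cite{LY,Bray}. Shen \cite{Shen} asked what remains when the input is stationary but not i.i.d. For regenerative prices with bounded cycles and non-degenerate data, he proved regret $O(\sqrt n)$ with a known law and $O(\sqrt n\log n)$ with an unknown one, and he left other stationary processes open. Further results cover rapidly mixing and periodic inputs \cite{BLM}, finitely many order types driven by a Markov chain \cite{LZ}, and sequences whose parts are assumed to resemble one another \cite{ALMV}. Independent nonstationary orders can be handled given a sample of each \cite{XSGYJ}.

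The goal of this paper is to answer the question for all stationary inputs, that is, for all laws of $(u_t)$ that are invariant under time shifts. We make no assumption of mixing, ergodicity or smoothness, and prices and bundles may depend on each other. Our algorithms are deterministic, take $x_t\in\{0,1\}$, and do not know the law. Our lower bounds hold for randomized fractional policies that know it. Below, $C_m$ denotes constants depending only on $m$, and $c,C$ denote positive absolute constants.

In Section Two we give the telescoping inequality that takes the place of a concentration bound. In Section Three we prove a stability theorem for the dual program, which takes the place of dual convergence. In Section Four we combine them to obtain the first main result.

\begin{theorem}[Stationary Regret]\label{thm:upper}
For every stationary input, Algorithm \ref{alg:quota} satisfies
\[
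\int_{[\dl,1]^m}\ \sum_{n=1}^\infty\frac{\Delta_n(d)}{n^2}\dd d\le\frac{C_m}{\dl}.
\]
In particular, $\sum_n\Delta_n(d)/n^2<\infty$ for almost every $d\in(0,1]^m$.
\end{theorem}

In Section Five we show that regenerative inputs already force every monotone rate that this allows. This is the second main result.

\begin{theorem}[Converse]\label{thm:lower}
Let $\epsilon_n>0$ be nonincreasing with $\sum_n\epsilon_n/n<\infty$. There is a stationary regenerative input with $m=1$, $a_t=1$, uniformly distributed prices and finite mean cycle length, such that $\Delta_n(d)/(n\epsilon_n)\to\infty$ for every policy and every $d\in(0,1)$.
\end{theorem}

Thus, for nonincreasing $\epsilon_n$, a stationary input can force regret $n\epsilon_n$ for all large $n$, on a set of capacities of positive measure, \emph{if and only if} $\sum_n\epsilon_n/n<\infty$. The rate $n/(\log n)^{1.01}$ can be forced, and $n/\log n$ cannot. By Kronecker's lemma, for almost every $d$ the horizons at which Algorithm \ref{alg:quota} has $\Delta_n(d)>n/\log n$ have logarithmic density zero.

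The third main result holds at every capacity and identifies the role of the dimension. Call $k\ge0$ an \emph{$\epsilon$-bad scale} if $\Delta_{2^k}(d)\ge\epsilon2^k$.

\begin{theorem}[Number of Bad Scales]\label{thm:count}
(a) For every stationary input, every $d\in[\dl,1]^m$ and every $\epsilon\in(0,1/2)$, Algorithm \ref{alg:pace} with parameter $\epsilon$ has at most
\[
\frac C\epsilon\log\frac{\log 3m}{\epsilon\dl}
\]
$\epsilon$-bad scales.

(b) Let $0<\epsilon\le10^{-5}$, $m\ge128\log(1/\epsilon)$ and $d=(\frac12,\dots,\frac12)$. There is a stationary regenerative input on which every policy has at least $\frac c\epsilon\log\frac{\log3m}{\epsilon}$ $\epsilon$-bad scales.
\end{theorem}

Since the bounds are uniform over stationary laws, they also apply to an adversarial sequence when the selling season is drawn at random.

\begin{corollary}[Random Season]\label{cor:window}
Fix any sequence of $N\ge4$ orders. Draw $n\le N/2$ with probability proportional to $1/n$, and run Algorithm \ref{alg:quota} on a uniformly chosen window of $n$ consecutive orders. Then
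\[
\int_{[\dl,1]^m}\E\Big[\frac{R_n^*-R_n}{n}\Big]\dd d\le\frac{C_m}{\dl\log N}.
\]
\end{corollary}

The idea that a bounded sequence cannot fluctuate at all scales comes from selective prediction \cite{Drucker,FKT,QV19}. The closest result there is the excess risk $O((\log\log m+\log\log N)/\log N)$ of Qiao and Valiant \cite{QV21} for choosing among $m$ models, in a problem without constraints. Theorem \ref{thm:count}(a) is a short combination of that idea with Neely's lookahead analysis \cite{Neely}. That argument loses a factor $\log\log n$ and does not give summability. Most of our work goes into removing this factor for almost every capacity, and into the matching bound of Theorem \ref{thm:count}(b). Section Six lists open problems. The proofs are in the appendix.

\section{Stationary Processes and Convergence Rate}

The ergodic theorem has no universal rate \cite{Krengel}, so we cannot compare a sample with the stationary distribution. We compare it with its own halves instead.

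All measures on $\mathcal U$ below have finite support. For an interval $I$ of periods, let $\mu_I$ be the empirical distribution of its orders. If $|I|\ge2$, the \emph{children} of $I$ are the interval of its first $\lfloor|I|/2\rfloor$ periods and the interval of the remaining ones. For a concave function $\Psi$ of a probability measure, put
\[
G_\Psi(I)=|I|\Psi(\mu_I)-\sum_{I'\text{ child of }I}|I'|\Psi(\mu_{I'})\ge0,
\]
with $G_\Psi(I)=0$ when $|I|\le1$. The next proposition is a form of the telescoping argument of \cite{Drucker,QV19}.

\begin{proposition}\label{prop:tele}
Let $\Psi$ be measurable and concave with $0\le\Psi\le M$. For every stationary input,
\[
\sum_{s\ge2}\frac{\E G_\Psi([1,s])}{s^2}\le2M.
\]
\end{proposition}

We use two such functions. The first is an entropy. Let $\mathcal Q_k$ be the partition of $\mathcal U$ into $2^{k(m+1)}$ dyadic cubes of side $2^{-k}$, called \emph{cells of level $k$}. With $w_k=2^{-k}(k+1)^2$, define
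\begin{align*}
H(\mu)&=\sum_{k\ge0}w_k\sum_{Q\in\mathcal Q_k}\mu(Q)\log\frac1{\mu(Q)},\\
\rho(\mu,\nu)^2&=\sum_{k\ge0}w_k\sum_{Q\in\mathcal Q_k}\Big(\sqrt{\mu(Q)}-\sqrt{\nu(Q)}\Big)^2.
\end{align*}
Then $H$ is concave, $0\le H\le C_m$, and $\rho$ is a metric whose square is convex in each argument. The Jensen gap of entropy is an average of relative entropies, and relative entropy dominates squared Hellinger distance. Hence
\begin{equation}\label{eq:GH}
G_H(I)\ge\sum_{I'\text{ child of }I}|I'|\,\rho(\mu_{I'},\mu_I)^2.
\end{equation}

\section{Online Linear Programming}

\subsection{Background}
The \emph{dual function} of a probability measure $\mu$ is
\[
f_\mu(p)=\int(r-a^\top p)^+\dd\mu,\qquad p\in\R^m_+,
\]
and we write $f_I$ for $f_{\mu_I}$. For any bounded continuous $g$ on $\R_+^m$ and $d\in(0,1]^m$, let
\[
V_g(d)=\min_{p\ge0}\{d^\top p+g(p)\}.
\]
By LP duality, $R_n^*=nV_{f_{[1,n]}}(d)$. The function $V_g$ is concave, and every minimizer is a supergradient of it. So the minimizer $p_g(d)$ is unique and equals $\nabla V_g(d)$ for almost every $d$.

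\subsection{Stationary Online Linear Programming}
The analyses in \cite{LY,Shen} bound the distance between dual prices, which requires curvature. We measure the dual suboptimality of a price instead, averaged over capacities. With integrals over $(0,1]^m$, define
\[
\Phi(g)=\int V_g(d)\dd d,\qquad
D(g,f)=\int\big[d^\top p_f(d)+g(p_f(d))-V_g(d)\big]\dd d\ge0.
\]
The map $\mu\mapsto\Phi(f_\mu)$ is our second concave function. It takes values in $[0,1]$. Since $f_I$ is the weighted average of the $f_{I'}$ over its children,
\begin{equation}\label{eq:GPhi}
G_\Phi(I)=\sum_{I'\text{ child of }I}|I'|\,D(f_{I'},f_I).
\end{equation}

Concavity controls averages of samples. A seller who corrects past mistakes must also extrapolate, and a general concave function can have a kink just beyond the observed range. The function $\Phi$ has no such kinks, because it is the volume of a convex body and hence a polynomial along mixtures. This leads to the following theorem.

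\begin{theorem}[Dual Stability]\label{thm:dual}
Let $f,g,h$ be dual functions, and put $F_d(p)=d^\top p+f(p)-V_f(d)\ge0$.

(a) $D(f,g)\le C_mD(g,f)$ and $D(g,h)\le C_m\big(D(g,f)+D(f,h)\big)$.

(b) For every $t\ge1$,
\[
\int\sup_{p\ge0}\Big\{t\,\big|(g-f)(p)-(g-f)(p_f(d))\big|-F_d(p)\Big\}\dd d\le C_mt^{C_m}D(g,f).
\]
\end{theorem}

The bound in (b) is linear in $D(g,f)$, which is what lets us sum it by Proposition \ref{prop:tele}. Part (a) is an analogue of the quasi-triangle inequality for Monge--Amp\`ere energy \cite{BBEGZ}, and the use of envelopes in (b) is modelled on \cite{BB}. Our proof uses neither result.

\section{Regret Analysis for Algorithms}

\subsection{Quota Re-solving Algorithm}
Let $P_j$ be the first $\lfloor n/2^j\rfloor$ periods and $S_j$ the last $\lceil n/2^j\rceil$ periods. The \emph{blocks of index $j\ge1$} are $P_j\setminus P_{j+1}$, if $|P_j|\ge2$, and $S_j\setminus S_{j+1}$, if $|S_j|\ge2$. The blocks partition $[2,n-1]$. For a block $B$ of index $j$ we write
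\[
\ell=|B|,\qquad\delta=\frac1{20j^2},\qquad\bar k=\Big\lfloor\frac{\log_2\ell}{m+1}\Big\rfloor,\qquad\theta_k=1+\frac\delta2+\frac{\delta}{2(k+1)}.
\]
At the start of $B$, let $\lambda$ be the number of periods left, $b$ the remaining capacity, and $\varphi$ the empirical distribution of all earlier orders. Note that $\ell\le\lambda/2$.

\begin{algorithm}[h]
\caption{Quota Re-solving}\label{alg:quota}
\begin{algorithmic}[1]
\State Input: $n,d$. Orders $1$ and $n$ are rejected.
\For{each block $B$, in order of time}
\State Choose $x:\operatorname{supp}\varphi\to[0,1]$ to maximize $\int rx\dd\varphi$ subject to $\lambda\int ax\dd\varphi\le b$, breaking ties lexicographically.
\State Set the quotas $\varphi_1=\ell x\varphi$ and $\varphi_0=\ell(1-x)\varphi$, and the measures $\nu_0=\nu_1=0$. Call label $i\in\{0,1\}$ \emph{full} in $Q\in\mathcal Q_k$, $k\le\bar k$, when $\nu_i(Q)\ge\theta_k\varphi_i(Q)$.
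\For{$t\in B$}
\State Find the largest cell that contains $u_t$ and has a full label. If it exists and has exactly one full label, give $u_t$ the other label. Otherwise give it label $0$.
\State Add a unit mass at $u_t$ to $\nu_i$, where $i$ is its label.
\State Accept if the label is $1$ and the consumption in $B$, including this order, is at most $(1+2\delta)\ell b/\lambda$ in every coordinate.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm solves $O(\log n)$ linear programs. Geometric updating goes back to \cite{AWY}, and learning with the remaining capacity is as in \cite{LY}. A price threshold can fail badly when new orders fall just on its other side, so we enforce the plan through quotas at all resolutions. Their slack plays the role of the extra capacity in online transportation \cite{KP}.

\subsection{Regret Analysis}
We first show that the labels follow the plan, up to an error that the entropy $H$ pays for.

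\begin{proposition}\label{prop:quota}
Let $g_0,g_1:\mathcal U\to[0,1]$ be $1$-Lipschitz for the sup norm. At the end of block $B$,
\[
\sum_{i=0,1}\int g_i\dd\nu_i\le(1+\delta)\sum_{i=0,1}\int g_i\dd\varphi_i+X_B,
\]
where $X_B=C_m\delta^{-3}\big(\ell\rho(\mu_B,\varphi)^2+\ell^{1-1/(m+2)}\big)$.
\end{proposition}

The other source of regret is the error of the plan itself. Let $f=f_{[1,n]}$, let $p^*$ minimize $d^\top p+f(p)$ over $p\ge0$, and let $F=F_d$ as in Theorem \ref{thm:dual}. For each block put
\[
E_B(p)=n\big[(f_\varphi-f)(p)-(f_\varphi-f)(p^*)\big],\qquad
\zeta_B=\sup_{p\ge0}\Big\{|E_B(p)|-\frac{\delta\lambda}2F(p)\Big\}.
\]

\begin{proposition}[Regret Decomposition]\label{prop:decomp}
For every sequence of orders and every $d\in[\dl,1]^m$, Algorithm \ref{alg:quota} is feasible and
\[
R_n^*-R_n\le2+\sum_B\Big(\frac{3\ell}{\lambda}\zeta_B+\frac{5X_B}{\delta\dl}\Big).
\]
\end{proposition}

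Theorem \ref{thm:dual} controls $\zeta_B$. The outcome is a deterministic bound in terms of $G=G_\Phi+G_H$.

\begin{theorem}[Pathwise Regret]\label{thm:path}
For every sequence of orders, Algorithm \ref{alg:quota} satisfies
\[
\int_{[\dl,1]^m}(R_n^*-R_n)\dd d\le\frac{C_m}{\dl}\Big(n^{1-\frac1{m+2}}+\sum_{j\ge0}(j+1)^{C_m}\big(G(P_j)+G(S_j)\big)\Big).
\]
\end{theorem}

Stationarity is used only afterwards, when Proposition \ref{prop:tele} turns this bound into Theorem \ref{thm:upper}.

\subsection{When the Capacity Is Fixed}
For Theorem \ref{thm:count}(a) we use a standard multiplicative price update, as in \cite{BLM}, with a step size of order $1/n$.

\begin{algorithm}[h]
\caption{Slow Pacing}\label{alg:pace}
\begin{algorithmic}[1]
\State Input: $n,d,\dl,\epsilon$. Set $\eta=8\log(3m)/(\epsilon\dl n)$ and $Z_0=0\in\R^m$.
\For{$t=1,\dots,n$}
\State If some remaining capacity is below $1$, stop and reject all remaining orders.
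\State Set $p_{t,i}=\dl^{-1}e^{\eta Z_{t-1,i}}/(1+\sum_je^{\eta Z_{t-1,j}})$ for $i=1,\dots,m$.
\State Set $x_t=\one\{r_t>a_t^\top p_t\}$ and $Z_t=Z_{t-1}+a_tx_t-d$.
\EndFor
\end{algorithmic}
\end{algorithm}

The price barely moves during a short interval. The algorithm therefore nearly matches a seller who has hindsight within each short interval but cannot move capacity between intervals. Under stationarity, that seller is nearly optimal at most scales.

\section{Hard Inputs}

\textbf{Input I.} Take $m=1$, $a_t=1$, and a probability vector $(q_k)_{k\ge2}$. A cycle has type $k$ with probability proportional to $q_k2^{-k}$. It consists of $2^k$ orders at price $Y$ followed by $2^k$ orders at price $Y'$, where $Y,Y'$ are independent and uniform on $[0,1]$. Cycles are i.i.d.\ and have finite mean length. We use the stationary version of this process.

\begin{proposition}\label{prop:inputI}
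On Input I, if $n\ge4$, $2^{k-1}<n\le2^k$ and $d\in(0,1)$, then every policy has
\[
\Delta_n(d)\ge\frac{nq_k}{384}\min\Big\{d,1-d,\frac14\Big\}.
\]
\end{proposition}

Theorem \ref{thm:lower} follows. Its hypothesis gives $\sum_k\epsilon_{2^k}<\infty$, so we can choose $q$ with $q_k/\epsilon_{2^{k-1}}\to\infty$. A sparse choice of $q$ also shows that no fixed sublinear rate holds at all horizons for all stationary inputs. Some allowance for exceptional horizons is therefore necessary.

\textbf{Input II.} Input I spends a fraction of order $\epsilon$ of the time on each bad scale. To gain the logarithm in Theorem \ref{thm:count}(b), we use short, widely separated rounds, each of which stays harmful over a long range of horizons. In a round the seller must decide which cheap orders to reject before learning which resources will be scarce. About $1/\epsilon$ families of rounds are nested. Their bundles overlap little, so a mistake in one family cannot be repaired cheaply in another. The construction is in Appendix \ref{app:count}.

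\section{Open Problems}

Theorem \ref{thm:upper} leaves a null set of capacities, which may depend on the input. Theorem \ref{thm:count} covers these capacities, but its lower bound needs $m$ to grow with $1/\epsilon$. We have not proved the following.

\begin{conjecture}
For every fixed $m$ and $d$, some policy has $\sum_n\Delta_n(d)/n^2$ bounded uniformly over stationary inputs.
\end{conjecture}

We also have not optimized $C_m$ or the term $n^{1-1/(m+2)}$ in Theorem \ref{thm:path}. Because of this term, our bound does not recover the faster rates of \cite{LY,Shen} under their assumptions. It would be useful to have one policy that passes the integral test and also has logarithmic regret on regular i.i.d.\ inputs.

\appendix
\section{Appendices}

\subsection{Proof of Proposition \ref{prop:tele}}
Let $\psi(s)=s\E\Psi(\mu_{[1,s]})\in[0,Ms]$. By stationarity,
\[
\E G_\Psi([1,s])=\psi(s)-\psi(\lfloor s/2\rfloor)-\psi(\lceil s/2\rceil).
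\]
Divide by $s^2$ and sum over $2\le s\le N$. The coefficient of $\psi(1)$ is negative. If $s\ge2$ and $2s+1\le N$, the coefficient of $\psi(s)$ is
\[
\frac1{s^2}-\frac2{(2s)^2}-\frac1{(2s-1)^2}-\frac1{(2s+1)^2}\le0.
\]
The other terms contribute at most $\sum_{N/2\le s\le N}M/s\le2M$. \qed

\subsection{Proof of Theorem \ref{thm:dual}}
Write $\langle h\rangle_f=\int h(p_f(d))\dd d$. For all bounded continuous $f,g$,
\begin{equation}\label{eq:breg}
D(g,f)=\Phi(f)-\Phi(g)+\langle g-f\rangle_f.
\end{equation}
Let $\mathcal F$ be the class of functions $f(p)=\max_{(y,v)\in A}(v-y^\top p)$, where $A\subset[0,1]^m\times\R$ is compact, convex, and contains a point with $y=0$. This class is convex and contains all dual functions. By Lagrange duality, $V_f(d)=\max\{v:(y,v)\in A,\ y\le d\}$.

\emph{Step 1: $\Phi$ is a polynomial.} Take $f_0,f_1,f_2\in\mathcal F$ with sets $A_0,A_1,A_2$, and choose $M$ with $v\ge-M$ on all three. Enlarge each $A_i$ so that it is closed under raising any coordinate of $y$ up to $1$ and under lowering $v$ down to $-M$. This does not change $f_i$.

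For convex weights $s_i$, the Minkowski sum $\sum s_iA_i$ generates $\sum s_if_i$. It is closed under the same operations, since we can perform them in each summand. Its volume is therefore $\Phi(\sum s_if_i)+M$. Minkowski's theorem \cite[Section 5.1]{Schneider} states that, for nonempty compact convex sets in $\R^{m+1}$, the volume of $\sum s_iA_i$ is a polynomial of degree at most $m+1$ in $s_i\ge0$. So the same holds for $\Phi(\sum s_if_i)$.

\emph{Step 2: part (a).} For $f,g,h\in\mathcal F$, consider
\[
q(x,y)=D\big(f+x(g-f)+y(h-f),\,f\big),\qquad x,y\ge0,\quad x+y\le1.
\]
By \eqref{eq:breg} and Step 1, $q$ is a convex polynomial of degree at most $m+1$, and $0\le q\le D(g,f)+D(h,f)$. Norms on this finite-dimensional space of polynomials are equivalent. Hence $|\nabla q|\le C_0(D(g,f)+D(h,f))$ on the triangle, for some $C_0=C_0(m)\ge1$.

By Danskin's theorem and bounded convergence, the derivative of $\Phi$ at $h$ in a bounded continuous direction $e$ is $\langle e\rangle_h$. Evaluating $\partial_xq(0,1)$ gives
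\begin{equation}\label{eq:cross}
\big|\langle g-f\rangle_f-\langle g-f\rangle_h\big|\le C_0\big(D(g,f)+D(h,f)\big).
\end{equation}
Moreover,
\[
D(g,h)=q(1,0)-q(0,1)-\nabla q(0,1)\cdot(1,-1)\le C_m\big(D(g,f)+D(h,f)\big).
\]
The case $g=f$ gives the first inequality in (a), and then the general case gives the second. Both hold on all of $\mathcal F$.

\emph{Step 3: a short extrapolation.} For bounded continuous $w$, define the envelope
\[
\hat w(p)=\sup_{d\in(0,1]^m}\big(V_w(d)-d^\top p\big).
\]
It belongs to $\mathcal F$, with $A$ the closure of $\{(d,v):\inf w\le v\le V_w(d)\}$. By definition, $\hat w\le w$ and $V_{\hat w}=V_w$. Thus $p_{\hat w}=p_w$ almost everywhere, and for every $f$,
\begin{equation}\label{eq:env}
D(w,f)=D(\hat w,f)+\langle w-\hat w\rangle_f\ge D(\hat w,f).
\end{equation}

Let $\tau=1/(2C_0)$, let $f,g\in\mathcal F$, and put $w=g+\tau(g-f)$. We use \eqref{eq:breg}, then \eqref{eq:cross} with base point $g$, and then \eqref{eq:env}:
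\begin{align*}
D(w,g)\le D(w,g)+D(g,w)&=\tau\big(\langle g-f\rangle_g-\langle g-f\rangle_{\hat w}\big)\\
&\le\tfrac12D(f,g)+\tfrac12D(w,g).
\end{align*}
Therefore
\begin{equation}\label{eq:short}
D(g+\tau(g-f),g)\le D(f,g).
\end{equation}
The definition of $D$ gives the identity
\[
D(w,f)=D(w,g)+(1+\tau)D(g,f)+\tau D(f,g).
\]
With (a) and \eqref{eq:short}, this yields a constant $C_1=C_1(m)\ge2$ such that
\begin{equation}\label{eq:step}
D(g+\tau(g-f),f)\le C_1D(g,f).
\end{equation}

\emph{Step 4: iteration.} Inequality \eqref{eq:step} extends to every bounded continuous $g$. Indeed, $g\ge\hat g$ implies
\[
D(g+\tau(g-f),f)\le D(\hat g+\tau(\hat g-f),f)+(1+\tau)\langle g-\hat g\rangle_f,
\]
and by \eqref{eq:step} for $\hat g$ and \eqref{eq:env}, the right side is at most $C_1D(g,f)$.

Now fix dual functions $f,g$ and let $\omega(t)=D(f+t(g-f),f)$. This function is convex and nonnegative, with $\omega(0)=0$. We have just shown that $\omega((1+\tau)t)\le C_1\omega(t)$ for all real $t$. Also $\omega(1)=D(g,f)$, and $\omega(-\tau)\le D(g,f)$ by \eqref{eq:short} with $f,g$ exchanged. Hence $\omega(t)+\omega(-t)\le C_mt^{C_m}D(g,f)$ for $t\ge1$. Finally,
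\[
\omega(t)=\int\sup_{p\ge0}\Big\{-t\big[(g-f)(p)-(g-f)(p_f(d))\big]-F_d(p)\Big\}\dd d,
\]
with a nonnegative integrand. So the left side of (b) is at most $\omega(t)+\omega(-t)$. \qed

\subsection{Proof of Proposition \ref{prop:quota}}
For a cell $Q$ let $O(Q)=\ell\big(\mu_B(Q)-(1+\delta/2)\varphi(Q)\big)^+$. At the end of the block put
\[
e_k=\sum_{Q\in\mathcal Q_k}\sum_{i=0,1}\big(\nu_i(Q)-(1+\delta)\varphi_i(Q)\big)^+.
\]
Let $g_i^k$ equal, on each cell of level $k$, the infimum of $g_i$ over that cell. Then
\[
0\le g_i^0\le1,\qquad0\le g_i^k-g_i^{k-1}\le2^{1-k},\qquad0\le g_i-g_i^{\bar k}\le2^{-\bar k}.
\]
Summing these increments gives
\begin{equation}\label{eq:chain}
\sum_i\int g_i\dd\nu_i-(1+\delta)\sum_i\int g_i\dd\varphi_i\le2\sum_{k\le\bar k}2^{-k}e_k+2^{-\bar k}\ell.
\end{equation}

\emph{Step 1: one cell.} Let $Q\in\mathcal Q_k$. Suppose that every order so far arrived at a time when no cell strictly containing $Q$ had a full label. We claim that, for both labels,
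\begin{equation}\label{eq:cell}
\nu_i(Q)\le\theta_k\varphi_i(Q)+1+O(Q).
\end{equation}
At most $\theta_k\varphi_i(Q)+1$ orders in $Q$ receive label $i$ while it is not full there. Once it is full, an order in $Q$ receives it only if both labels are full in $Q$. Such an order has at least $\theta_k\ell\varphi(Q)$ predecessors in $Q$ within the block, so there are at most $O(Q)$ such orders.

\emph{Step 2: critical cells.} A full label stays full. Call a cell \emph{critical} if it has a full label at the end of the block and no cell strictly containing it does. Critical cells are disjoint, and only they and their subcells contribute to the $e_k$. Critical cells of level $\bar k$ contribute at most $\ell$ in total, all to $e_{\bar k}$.

Let $Q$ be critical of level $h<\bar k$, and let $i$ be a label that becomes full in $Q$ first, possibly at the start. At that moment $\nu_i(Q)\ge\theta_h\varphi_i(Q)$, while \eqref{eq:cell} holds for all subcells of level $h+1$. Since $\theta_h-\theta_{h+1}=\delta/(2(h+1)(h+2))$, summing over these subcells gives
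\begin{equation}\label{eq:minor}
\varphi_i(Q)\le\frac{2(h+2)^2}{\delta}\sum_{Q'\in\mathcal Q_{h+1},\,Q'\subset Q}\big(1+O(Q')\big).
\end{equation}
For $Q$ itself, \eqref{eq:cell} holds until the end of the block.

In any cell $Q'\subseteq Q$, the excess of label $i$ is at most $\nu_i(Q')$. The excess of the other label is at most $O(Q')+2\varphi_i(Q')$, because $\varphi_0+\varphi_1=\ell\varphi$. So for each $k\ge h$, the subcells of $Q$ contribute to $e_k$ at most
\[
4\varphi_i(Q)+1+O(Q)+\sum_{Q'\in\mathcal Q_k,\,Q'\subseteq Q}O(Q').
\]

\emph{Step 3: summation.} Multiply by $2^{-k}$, sum over $k$ and over the critical cells, and use \eqref{eq:minor}:
\[
\sum_{k\le\bar k}2^{-k}e_k\le2^{-\bar k}\ell+\frac C\delta\sum_{k\le\bar k}w_k\sum_{Q\in\mathcal Q_k}\big(1+O(Q)\big).
\]
If $x\ge(1+\delta/2)y\ge0$, then $x\le C\delta^{-2}(\sqrt x-\sqrt y)^2$. Hence
\[
\sum_kw_k\sum_{Q\in\mathcal Q_k}O(Q)\le C\delta^{-2}\ell\rho(\mu_B,\varphi)^2.
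\]
By the choice of $\bar k$, both $2^{-\bar k}\ell$ and $\sum_{k\le\bar k}w_k|\mathcal Q_k|$ are at most $C(\bar k+1)^2\ell^{m/(m+1)}\le C_m\ell^{1-1/(m+2)}$. Substituting into \eqref{eq:chain} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:decomp}}
We may assume $n\ge3$.

\emph{Step 1: remaining capacity.} A block consumes at most $(1+2\delta)\ell b/\lambda\le b$, so the algorithm is feasible. Since $\ell\le\lambda/2$, a block multiplies each coordinate of $b/\lambda$ by at least $1-2\delta$. There are at most two blocks of each index, so
\begin{equation}\label{eq:prod}
\prod_B(1-3\delta)\ge1-\frac6{20}\cdot\frac{\pi^2}6>\frac12.
\end{equation}
Hence $b\ge\lambda d/2$ at the start of every block. Put $T(p)=b^\top p+\lambda f_\varphi(p)$. As $T(0)\le\lambda$, the minimum of $T$ over $p\ge0$ is attained in
\[
\Omega=\{p\ge0:\|p\|_1\le2/\dl\}.
\]

\emph{Step 2: one block.} For an order $u$, a decision $x$ and a price $p$, let
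\begin{align*}
\loss(u,x,p)&=(r-a^\top p)^+-x(r-a^\top p)\\
&=x(a^\top p-r)^++(1-x)(r-a^\top p)^+.
\end{align*}
The plan $x(\cdot)$ satisfies $\lambda\int rx\dd\varphi=\min T$ and $\lambda\int ax\dd\varphi\le b$. Therefore
\[
\lambda\int\loss(u,x(u),p)\dd\varphi\le T(p)-\min T.
\]
For $p\in\Omega$, the functions $\loss(\cdot,0,p)$ and $\loss(\cdot,1,p)$ have sup norm and Lipschitz constant at most $3/\dl$. Put $\kappa=(1+\delta)\ell/\lambda<1$. By Proposition \ref{prop:quota}, the total loss of the labels is at most $\kappa(T(p)-\min T)+3X_B/\dl$.

Suppose that some order with label $1$ is rejected. Then $\int a_i\dd\nu_1>(1+2\delta)\ell b_i/\lambda$ for some resource $i$. Proposition \ref{prop:quota}, with $g_1$ the $i$th coordinate of the bundle and $g_0=0$, bounds this integral by $(1+\delta)\ell b_i/\lambda+X_B$. So $X_B\ge\delta\ell\dl/2$. All such rejections together add at most $\ell\le2X_B/(\delta\dl)$ to the loss. In every case,
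\begin{equation}\label{eq:block}
\sum_{t\in B}\loss(u_t,x_t,p)\le\kappa\big(T(p)-\min T\big)+\frac{5X_B}{\delta\dl}\qquad(p\in\Omega).
\end{equation}

\emph{Step 3: induction over blocks.} Let $\Lambda(p)$ be the total loss of the decisions made so far, and let $R$ be the revenue so far. At the start of a block,
\[
\Lambda(p)=(n-\lambda)f_\varphi(p)-R+(nd-b)^\top p.
\]
Thus $T$ differs by a constant from $\tilde T=nF+E_B-\Lambda$. We maintain
\begin{equation}\label{eq:inv}
\Lambda\le(n-\sigma)F+\beta\quad\text{on }\Omega.
\end{equation}
After the first order this holds with $\sigma=n-1$ and $\beta=1$. Across a block we update
\[
\sigma'=\big(1-(1+\delta)\kappa\big)\sigma,\qquad\beta'=\beta+2\kappa\zeta_B+\frac{5X_B}{\delta\dl}.
\]
Since $(1+\delta)^2\le1+3\delta$ and $\ell\le\lambda/2$, each block multiplies $\sigma/\lambda$ by at least $1-3\delta$. By \eqref{eq:prod}, $\sigma\ge\lambda/2$ throughout, and so $|E_B|\le\delta\sigma F+\zeta_B$. If \eqref{eq:inv} holds at the start of $B$, then on $\Omega$
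\[
-\zeta_B-\beta\le\tilde T\le(n+\delta\sigma)F+\zeta_B-\Lambda.
\]
By \eqref{eq:block}, the loss $\Lambda'$ after the block satisfies
\[
\Lambda'\le(1-\kappa)\Lambda+\kappa\big((n+\delta\sigma)F+2\zeta_B+\beta\big)+\frac{5X_B}{\delta\dl}\le(n-\sigma')F+\beta'.
\]
So \eqref{eq:inv} is preserved.

The last order adds at most $1$ to $\Lambda$. At the end, $\Lambda(0)=\sum_tr_t-R_n$ and $nF(0)=\sum_tr_t-R_n^*$. Hence $R_n^*-R_n=\Lambda(0)-nF(0)\le\beta+1$. Since $2\kappa\le3\ell/\lambda$, the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:path}}
Let $\mu=\mu_{[1,n]}$ and $\Gamma_j=n^{-1}\sum_{i=0}^j2^i\big(G(P_i)+G(S_i)\big)$. A child of $P_i$ or $S_i$ has length at least $n/(6\cdot2^i)$. Let $I$ be such a child with $i\le j$, where $j\ge1$. It is joined to $[1,n]$ by at most $j+1$ child--parent links. By \eqref{eq:GH} and \eqref{eq:GPhi}, the sum of $D+\rho^2$ over these links is at most $6\Gamma_j$.

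Bisect the chain repeatedly, using Theorem \ref{thm:dual}(a) and the triangle inequality for $\rho$. There are at most $\lceil\log_2(j+1)\rceil$ rounds of bisection, so
\begin{equation}\label{eq:node}
D(f_I,f)+\rho(\mu_I,\mu)^2\le C_mj^{C_m}\Gamma_j.
\end{equation}

Fix a block $B$ of index $j$. We have $n(f_\varphi-f)=\alpha(f_I-f)$ for such an $I$ and some $|\alpha|\le3\lambda$:
\begin{itemize}
\item If $B=P_j\setminus P_{j+1}$, take $I=P_{j+1}$ and $\alpha=n$. Here $\lambda\ge3n/4$.
\item If $B=S_j\setminus S_{j+1}$, take $I=S_j$ and $\alpha=-n\lambda/(n-\lambda)$. Here $\lambda\le2n/3$.
\end{itemize}
Theorem \ref{thm:dual}(b) with $t=6/\delta$, followed by \eqref{eq:node}, gives
\[
\int\zeta_B\dd d\le C_mj^{C_m}\lambda\Gamma_j.
\]
The block $B$ is itself covered by \eqref{eq:node}, and $\varphi$ is a mixture of measures covered by \eqref{eq:node}. Convexity of $\rho^2$ and the triangle inequality give $\rho(\mu_B,\varphi)^2\le C_mj^{C_m}\Gamma_j$.

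Since $\ell\le n2^{-j}$, Proposition \ref{prop:decomp} bounds the integrated regret by
\[
2+\frac{C_m}{\dl}\sum_{j\ge1}j^{C_m}\Big(n2^{-j}\Gamma_j+(n2^{-j})^{1-\frac1{m+2}}\Big).
\]
Insert the definition of $\Gamma_j$ and use $\sum_{j\ge i}j^{C_m}2^{i-j}\le C_m'(i+1)^{C_m}$. \qed

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:window}}
Let $\gamma(s)=\E G([1,s])$, with $\gamma(0)=\gamma(1)=0$. By stationarity, $\E G(I)=\gamma(|I|)$. For $s\ge2$, each of the equations $|P_j|=s$ and $|S_j|=s$ holds for $2^j$ values of $n$, all at least $2^{j-1}s$. By Proposition \ref{prop:tele},
\[
\sum_n\frac{\E[G(P_j)+G(S_j)]}{n^2}\le8\cdot2^{-j}\sum_{s\ge2}\frac{\gamma(s)}{s^2}\le C_m2^{-j}.
\]
Take expectations in Theorem \ref{thm:path}, divide by $n^2$, and sum over $n$. This gives the bound in Theorem \ref{thm:upper}. The algorithm does not depend on $\dl$, so letting $\dl\to0$ gives the statement for almost every $d$.

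For the corollary, repeat the sequence periodically and start at a uniform phase. This input is stationary. For $n\le N/2$, at least half of the phases give a window that does not wrap around. Regret is nonnegative, so the expected regret on a uniform window of length $n$ is at most $2\Delta_n(d)$. Apply Theorem \ref{thm:upper} and divide by $\sum_{n\le N/2}1/n\ge\frac12\log N$. \qed

\subsection{Proof of Proposition \ref{prop:inputI}}
Period $1$ occupies any given position of a type-$k$ cycle with probability $q_k2^{-k-1}$. There are at least $n/4$ integers $n_1\in[n/4,3n/4]$. So with probability at least $q_k/16$, the horizon consists of $n_1$ orders at price $Y$ followed by $n_2=n-n_1$ orders at price $Y'$, for such an $n_1$. Condition on this position.

Put $y_-=(nd-n_2)^+$ and $y_+=\min\{nd,n_1\}$. Then
\[
y_+-y_-=\min\{nd,\,n-nd,\,n_1,\,n_2\}.
\]
Let $y$ be the larger of $y_-$ and the amount sold at price $Y$. It lies in $[y_-,y_+]$ and is chosen independently of $Y'$. The revenue is at most $Yy+Y'(nd-y)$, and hindsight can attain this expression at either $y_-$ or $y_+$. Therefore
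\[
R_n^*-R_n\ge(Y'-Y)^+(y-y_-)+(Y-Y')^+(y_+-y).
\]
Averaging over $Y'$ gives at least $\frac12\min\{Y,1-Y\}^2(y_+-y_-)$, whose mean is $(y_+-y_-)/24$. Regret is nonnegative at all other positions. \qed

\subsection{Proof of Theorem \ref{thm:count}(a)}
Let $\tau$ be the number of periods processed before the algorithm stops, and let $z_t=a_tx_t-d\in[-1,1]^m$. By Hoeffding's lemma, $\log(1+\sum_ie^{\eta Z_{t,i}})$ increases in period $t$ by at most $\eta\dl\,p_t^\top z_t+\eta^2/2$. If $\tau<n$, some resource has $Z_{\tau,i}>(n-\tau)\dl-1$. Whether or not $\tau<n$, we obtain
\begin{equation}\label{eq:hedge}
\sum_{t\le\tau}p_t^\top z_t\ge n-\tau-\frac1{\dl}\Big(1+\frac{\log3m}\eta+\frac{\eta n}2\Big).
\end{equation}

For $t\le\tau$ we have $r_tx_t=h_t(p_t)+p_t^\top z_t$, where $h_t(p)=d^\top p+(r_t-a_t^\top p)^+\ge0$. Each $h_t$ is $1$-Lipschitz for $\|\cdot\|_1$, and differentiating the price formula gives $\|p_{t+1}-p_t\|_1\le2\eta/\dl$. Let $I\subseteq[1,\tau]$ be an interval of length $s$. Comparing with its first price,
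\[
\sum_{t\in I}h_t(p_t)\ge sV_{f_I}(d)-s^2\eta/\dl.
\]

Take $J=\lceil\log_2(48\log(3m)/(\epsilon\dl)^2)\rceil$, $n=2^k$ with $k\ge J$, and $s=2^{k-J}$. Split $[1,n]$ into intervals $I$ of length $s$. Those not contained in $[1,\tau]$ have total length at most $n-\tau+s$. Since $V_{f_I}\le1$, adding \eqref{eq:hedge} gives
\[
R_n\ge\sum_IsV_{f_I}(d)-s-\frac1{\dl}\Big(1+\frac{\log3m}\eta+2ns\eta\Big)\ge\sum_IsV_{f_I}(d)-\frac{\epsilon n}2.
\]
With $v_k=2^{-k}\E R^*_{2^k}$, stationarity gives
\[
2^{-k}\Delta_{2^k}(d)\le v_k-v_{k-J}+\epsilon/2.
\]
The $v_k$ lie in $[0,1]$. They are nondecreasing, because solutions for the two halves of a horizon can be joined. Hence $\sum_{k\ge J}(v_k-v_{k-J})\le J$, and there are at most $J+2J/\epsilon$ bad scales. \qed

\subsection{Proof of Theorem \ref{thm:count}(b)}\label{app:count}
\emph{Step 1: resources.} Let $K=\lfloor1/(384\epsilon)\rfloor\ge96$ and $h=\lceil16\log K\rceil$. By Hoeffding's inequality, two uniform words in $[4]^h$ agree in more than $h/2$ places with probability at most $e^{-h/8}\le K^{-2}$. Taking graphs of words and a union bound, we find sets $W_1,\dots,W_K\subset[h]\times[4]$ of size $h$ whose pairwise intersections have size at most $h/2$.

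The hypothesis gives $m\ge8h$, so $L=\lfloor\log_2(m/(4h))\rfloor\ge1$. We use resources indexed by $\{0,1\}^L\times[h]\times[4]$. Any others are never requested and are ignored. For $g\le K$, $i\le L$ and $\xi\in\{0,1\}$, let $A_{g,i,\xi}$ be the indicator vector of $\{\sigma:\sigma_i=\xi\}\times W_g$.

\emph{Step 2: the input.} Let $s_g=4(2LK)^g$. The \emph{round} $(g,i,\xi)$ has level $g$ and length $s=s_{g-1}$. It consists, in this order, of
\begin{itemize}
\item $s/4$ cheap orders $(\frac12,A_{g,i,0})$ and $s/4$ cheap orders $(\frac12,A_{g,i,1})$;
\item $s/2$ orders $(1,\one-A_{g,i,1-\xi})$.
\end{itemize}
Define the \emph{imbalance} of a set of orders as $\sum(a_t-d)$. This round has imbalance $\frac s4(A_{g,i,\xi}-A_{g,i,1-\xi})$.

A \emph{segment} of level $0$ consists of four orders $(1,d)$. A segment of level $g$ has $2LK$ slots of length $s_{g-1}$, numbered from $0$. With fresh fair bits $\xi_1,\dots,\xi_L$, the slots $0,K,\dots,(2L-1)K$ hold the rounds
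\[
(g,1,\xi_1),\dots,(g,L,\xi_L),\ (g,1,1-\xi_1),\dots,(g,L,1-\xi_L).
\]
The other slots hold independent segments of level $g-1$. The input is a sequence of i.i.d.\ segments of level $K$, started at a uniform phase. It is stationary and regenerative.

Every segment has imbalance zero. By induction, every prefix of a level-$g$ segment has imbalance at most $s_g/(2K)+s_{g-1}/K\le s_g/K$ in sup norm. The same then holds for every suffix.

\emph{Step 3: regret on a clean window.} Fix $1\le g\le K$, write $s=s_{g-1}$, and let $2s\le n\le LKs/2$. Call the window $[1,n]$ \emph{clean} if it lies in one level-$g$ segment, contains $N\ge1$ rounds of level $g$, and meets no other round of that level. Condition on a phase for which it is clean. Then $N\le L$, so these rounds have distinct indices $i$ and independent bits. The remaining orders have total imbalance at most $2s/K$ in sup norm.

In hindsight, reject the cheap orders with bundle $A_{g,i,\xi}$ in each of these rounds $(g,i,\xi)$, and accept everything else. No capacity is exceeded by more than $2s/K$. Scaling all decisions down to restore feasibility costs at most $4s/K$. Thus
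\[
R_n^*\ge\sum_tr_t-\frac{Ns}8-\frac{4s}K.
\]

Next choose $\sigma\in\{0,1\}^L$ to agree with the bits of these $N$ rounds and to vanish elsewhere. Let $p$ be the uniform probability vector on $\{\sigma\}\times W_g$. Every feasible policy satisfies
\[
R_n\le\sum_tr_t-p^\top\sum_t(a_t-d)-\sum_t(1-x_t)(r_t-a_t^\top p),
\]
and $p^\top\sum_t(a_t-d)\ge Ns/4-2s/K$. The last sum has nonnegative expectation, as we check for each kind of order:
\begin{itemize}
\item An order with price $1$ has $r_t-a_t^\top p\ge0$.
\item So does a cheap order of a lower level, by the bound on the intersections of the sets $W_g$.
\item A cheap order of level $g$ has $r_t-a_t^\top p=\pm\frac12$. The sign is set by the bit of its round, which is fair and independent of $x_t$.
\end{itemize}
So the conditional expected regret is at least $Ns/8-6s/K\ge Ns/16$.

\emph{Step 4: counting windows.} Period $1$ occupies any given position of a level-$g$ segment with probability $(1-1/K)^{K-g}/s_g\ge1/(3s_g)$. Consider the $L$ rounds in the slots $iK$ with $\lceil L/2\rceil\le i<\lceil L/2\rceil+L$. Each is contained in $n-s+1$ windows of length $n$, all inside the segment.

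Among the $n-s$ periods on either side of such a round, at most a fraction $1/K$ belong to level-$g$ rounds. So at least $(n-s)(1-2/K)\ge n/4$ of these windows are clean. Since regret is nonnegative,
\[
\Delta_n(d)\ge\frac s{16}\,\E\big[N\one\{\text{clean}\}\big]\ge\frac s{16}\cdot\frac{Ln}{12s_g}=\frac n{384K}\ge\epsilon n.
\]

The $K$ ranges $[2s_{g-1},s_g/4]$ are disjoint, and each contains at least $\lfloor\log_2(LK/4)\rfloor$ powers of two. Finally, $\log3m\le LK$ and $1/\epsilon\le K^3$. Hence the number of bad scales is at least
\[
K\lfloor\log_2(LK/4)\rfloor\ge\frac c\epsilon\log\frac{\log3m}\epsilon.
\]
This completes the proof. \qed

\end{document}
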